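# Least degrees of Lyapunov functions for attitude control via feedback integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback integrator extends rigid body dynamics from $SO(3)\times\mathbb R^3$ to a Euclidean space. Tejaswi, Sukumar and Banavar analyzed the extended PD loop with a quadratic height function, which is required to decrease only on the manifold. We determine the cost of replacing it by a polynomial that also decreases in the ambient space. For their linear law and all positive gains, the least degree is 4, 5 or 6 according to the size of the region, with exact thresholds. A sextic works on the whole space.

This bound is fragile. We give an arbitrarily small quadratic change of the law that vanishes on the manifold and leaves the height function valid. After this change, every global polynomial Lyapunov function has degree at least $2\lceil k_e/k_d\rceil$ in the angular velocity, where $k_e$ is the integrator gain and $k_d$ the damping gain. Conversely, degree $2\lfloor k_e/k_d\rfloor+2$ in the angular velocity suffices for every polynomial extension of the proportional term. The two bounds agree unless $k_e/k_d$ is an integer. If the damping term is also changed off the manifold, a polynomial Lyapunov function need not exist.

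## I. Introduction

Geometric PD controllers for a rigid body are usually analyzed through the total energy, with a small cross term added to make its decrease strict [1]. This analysis takes place on $\mathcal M=SO(3)\times\mathbb R^3$. A numerically integrated attitude matrix, however, drifts away from $SO(3)$. Feedback integrators [2] counter the drift with a term that attracts the state to $\mathcal M$. Chang [3] designed controllers for the resulting ambient system and gave quadratic Lyapunov functions for its linearization.

Tejaswi, Sukumar and Banavar [4] went beyond linearization by using the height functions of Arsie and Ebenbauer [5]. Their quadratic function decreases on $\mathcal M$, but it increases at points arbitrarily close to $\mathcal M$. Can this Lyapunov-like function be improved to a Lyapunov function, and of what degree? The answer determines the size of a sum-of-squares search for an ambient certificate. Such a certificate also controls the states that a numerical scheme actually visits.

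Recent work [6] computes polynomial Lyapunov functions for attitude problems on the manifold itself. For smooth exponentially stable systems, polynomial Lyapunov functions exist on bounded regions [7], but the regions considered here are unbounded and contain saddles. For general polynomial vector fields, such functions may fail to exist [8], [9] or may need very high degree [9]. These results do not determine the degree for a given attitude loop, and we know of no earlier sharp degree bounds for feedback integrators.

Section II recalls the height function argument. Section III finds the least degree for the linear law of [4] on every sublevel set of the integrator's penalty (Theorem 2). It then treats all polynomial extensions of the proportional term (Theorem 3) and shows that the resulting dependence on $k_e/k_d$ is unavoidable (Theorem 4). Thus a stronger pull towards the manifold can make stability harder to certify. Section IV gives examples.

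### Notation

- Vectors and matrices carry the Euclidean inner product and norm. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $\mathfrak R=\mathbb R^{3\times3}\times\mathbb R^3$.
- We write $\hat xy=x\times y$, and $\vee$ inverts the hat map. Put $z(A)=\frac12(A-A^T)^\vee$ and $z=z(R)$. Then $\|z(A)\|\le\|A\|$ and $\operatorname{tr}(A\hat x)=-2\langle z(A),x\rangle$.
- The singular values of $R$ are $s_1,s_2,s_3$, and the largest is $s_{\max}$. We abbreviate
$$\nu(s)=s^3-s,\quad N=RR^TR-R,\quad F=\|R^TR-I\|^2,\quad \Lambda=1+\|R\|^2 .$$
- A dot denotes the derivative along the closed loop, and $\deg_\Omega$ is the degree in $\Omega$ alone.
- The letters $C,\kappa$ denote positive constants that do not depend on the state and may change from line to line.

## II. Stabilization of a rigid body using a height function

We recall the setting of [4]. The substitution $R\mapsto R_0^TR$ preserves degrees, so we take the desired attitude to be $R_0=I$. The ambient system is
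$$\dot R=R\hat\Omega-k_eN,\qquad \dot\Omega=u, \tag{1}$$
where $k_eN$ is the gradient of the penalty $\tilde V=k_eF/4$. The linear PD law is
$$u=-k_pz-k_d\Omega . \tag{2}$$
Throughout, $k_e,k_p,k_d>0$ are arbitrary. For $0\le c\le\infty$ let
$$D_c=\{(R,\Omega):\det R>0,\ \tilde V(R)\le c\}.$$
Thus $D_0=\mathcal M$ and $D_\infty=GL^+(3)\times\mathbb R^3$. The regions treated in [4] have $c<k_e/12$.

The height function of [4] is
$$W=\frac{k_p}{4}\|R-I\|^2+\frac12\|\Omega\|^2+\epsilon\langle z,\Omega\rangle,\qquad 0<\epsilon<\frac{4k_pk_d}{4k_p+k_d^2}. \tag{3}$$
On $\mathcal M$ it satisfies $\dot W<0$ except at the equilibria. These form two connected sets: the target $E_1=\{(I,0)\}$, where $W=0$, and the half-turns at rest $E_2$, where $W=2k_p$. Convergence follows from the next result.

**Theorem 1** (special case of [5, Theorem 6]). *Consider a bounded solution of a locally Lipschitz vector field, with $\omega$-limit set in a closed embedded submanifold $\mathcal M$. Let $W$ be $C^1$ near $\mathcal M$, with $\dot W\le0$ on $\mathcal M$. Suppose that $\{x\in\mathcal M:\dot W(x)=0\}$ has finitely many components and that $W$ is constant on each. Then the $\omega$-limit set lies in one component.*

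The restriction to $\mathcal M$ matters. At $R=\operatorname{diag}(1,-s,-s)$ and $\Omega=0$, with $0<s<1$,
$$\dot W=k_pk_e\,s(1+s)(1-s^2)>0 .$$

## III. Ambient Lyapunov functions of least degree

### A. Preliminaries

**Definition 1.** A *Lyapunov function on $D_c$* is a real polynomial $V(R,\Omega)$ with $\dot V<0$ at every point of $D_c$ that is not an equilibrium. It is *global* if $c=\infty$ and, in addition, $\dot V\le0$ on all of $\mathfrak R$.

Besides (2), we consider the laws
$$u=b(R)-k_d\Omega,\qquad b\text{ polynomial},\qquad b=-k_pz\ \text{ on }SO(3). \tag{4}$$
They all define the same controller for the physical body, so $W$ is a height function for each of them.

For an odd polynomial $\phi(s)=\sum_j a_js^{2j+1}$, put $\phi[R]=\sum_j a_j(RR^T)^jR$. This applies $\phi$ to the diagonal factor of a singular value decomposition. In particular, $N=\nu[R]$ and $|\operatorname{tr}\phi[R]|\le\sum_i|\phi(s_i)|$.

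**Lemma 1.** *Along (1), for any control,*
$$\dot s_i=-k_e\nu(s_i),\qquad \frac{d}{dt}\phi[R]=\phi[R]\hat\Omega-k_e(\phi'\nu)[R].$$
*Consequently,*
$$\begin{aligned}\dot F&=-4k_e\|N\|^2, &\frac{d}{dt}\det R&=k_e(3-\|R\|^2)\det R,\\ \frac{d}{dt}\|N\|^2&\le2k_e\|N\|^2, &\frac{d}{dt}\|R\|^2&\le k_e\Big(3-\tfrac13\|R\|^4\Big).\end{aligned} \tag{5}$$

*Proof.* Let $R(0)=A\Sigma(0)B^T$ be a singular value decomposition. Solve $\dot\Sigma=-k_e(\Sigma^3-\Sigma)$, and solve $\dot Q=Q\hat\Omega$ with $Q(0)=I$. Then $A\Sigma B^TQ$ satisfies the first equation of (1), so it equals $R$. This gives the identities. For the inequalities, use
$$\frac{d}{dt}\nu(s_i)=k_e(1-3s_i^2)\nu(s_i),\qquad 2s_i^2-2s_i^4\le1-s_i^4. \qquad\blacksquare$$

Each $D_c$ is therefore forward invariant. On $D_\infty$ all singular values tend monotonically to 1, as in the landing flow of [10]. Under (4), $\Omega$ is then bounded, so Theorem 1 shows that every solution in $D_\infty$ tends to $E_1$ or to $E_2$. The same holds if $k_d\Omega$ is replaced by $k_dR^TR\,\Omega$, since $R^TR$ is uniformly positive definite along each such solution.

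Definition 1 does not require positivity, which only strengthens our lower bounds. The functions we construct equal $W$ on $\mathcal M$. Along solutions they decrease to $0$ or to $2k_p$, so they are positive on $D_c\setminus E_1$.

We also use two facts that can be read off from the singular values.

- The set $\{N=0\}$ is compact, and near it the distance to it is at most $C\|N\|$.
- Outside any neighborhood of this set, $\|N\|^2\ge\kappa\Lambda^3$. Everywhere, $\kappa\Lambda^2\le1+F\le C\Lambda^2$.

The constructions start from
$$W_j=\frac{k_p}{2}\operatorname{tr}(I-\phi_j[R])+\frac12\|\Omega\|^2+\epsilon\langle z,\Omega\rangle,\qquad j=3,5,$$
where
$$\phi_3(s)=\frac{3s-s^3}{2},\qquad \phi_5(s)=\frac{5s^3-3s^5}{2}.$$
The map $\phi_3[\cdot]$ is the classical orthogonalization step of [11]. Each $W_j$ has degree $j$ and equals $W$ on $\mathcal M$. Appendix A shows that, under (2),
$$\dot W_j\le-q+\big(k_p\|\phi_j[R]-R\|+\epsilon k_e\|N\|\big)\|\Omega\|+\frac{k_pk_e}{2}\sum_i|\phi_j'(s_i)\nu(s_i)|, \tag{6}$$
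with
$$q=(k_d-\epsilon s_{\max})\|\Omega\|^2+\epsilon k_d\langle z,\Omega\rangle+\epsilon k_p\|z\|^2 .$$
The error terms are given by
$$\begin{aligned}\phi_3-s&=-\tfrac12\nu,&\phi_3'\nu&=-\tfrac32s(1-s^2)^2,\\ \phi_5-s&=\tfrac12(2-3s^2)\nu,&\phi_5'\nu&=-\tfrac{15}2s\nu^2.\end{aligned} \tag{7}$$

### B. The linear feedback law

**Theorem 2.** *For the closed loop (1), (2), the least degree of a Lyapunov function on $D_c$ is*
$$\begin{cases}2,&c=0,\\ 4,&0<c<k_e/2,\\ 5,&k_e/2\le c<\infty,\\ 6,&c=\infty.\end{cases}$$
*For sufficiently small $\epsilon$, the least degree is attained by a polynomial equal to $W$ on $\mathcal M$. The sextic can be chosen radially unbounded, with*
$$\dot V\le-\kappa\big(\|\Omega\|^2+\|z\|^2+\|N\|^2\big)\quad\text{on all of }\mathfrak R. \tag{8}$$

*Proof.* We begin with the lower bounds. If $V$ is affine, then $\dot V(R,0)$ is a linear function of $z(R)$. It cannot be negative at both $R$ and $R^T$, so the degree is at least 2.

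Now let $c>0$. The line $R=\operatorname{diag}(1,s,s)$, $\Omega=0$ is invariant, with $\dot s=-k_e\nu(s)$. Let $h(s)$ be the restriction of $V$ to it.

- Near $s=\pm1$ the line lies in $D_c$. Hence $h'$ changes sign from negative to positive at both points. It has a third zero between them, so $\deg V\ge4$.
- Rotations about $e_1$ obey $\ddot\theta+k_d\dot\theta+k_p\sin\theta=0$. An unstable separatrix of $\theta=\pi$ tends to $\theta=0$, and $V$ decreases along it. Thus $h(-1)>h(1)$.
- If $c\ge k_e/2$, the line lies in $D_c$ for $0<|s|\le\sqrt2$. Then $h'$ also changes sign at $0$, so $h'=\nu g$ for a polynomial $g$. A constant $g$ would make $h$ even, contrary to the previous point. Hence $\deg V\ge5$.
- If $c=\infty$, then $g\ge0$ on $\mathbb R$. Being nonconstant, $g$ has degree at least 2. Hence $\deg V\ge6$.

We turn to the constructions. For $c=0$, take $W$. Otherwise let $\epsilon\le k_p/(2k_d)$. Young's inequality and $s_{\max}\le\Lambda$ give
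$$q\ge\Big(\frac34k_d-\epsilon\Lambda\Big)\|\Omega\|^2+\frac{\epsilon k_p}{2}\|z\|^2. \tag{9}$$

*Degree five.* For finite $c$, the matrix $R$ is bounded on $D_c$. Choose $\epsilon$ with $\epsilon\Lambda\le k_d/4$ there. By (6), (7) and (9),
$$\dot W_5\le-\frac{k_d}4\|\Omega\|^2-\frac{\epsilon k_p}2\|z\|^2+C\|N\|^2 .$$
For large $\lambda$, the polynomial $W_5+\lambda F$ satisfies the inequality in (8) on $D_c$. Its right side vanishes only at equilibria.

*Degree four.* Let $c<k_e/2$ and put $\sigma=\sum_i s_i(1-s_i^2)^2$. Since $\|N\|^2\le C\sigma$ on $D_c$, the same estimates give
$$\dot W_3\le-\frac{k_d}4\|\Omega\|^2-\frac{\epsilon k_p}2\|z\|^2+C\sigma .$$
The term $\sigma$ is of first order in a small singular value, so $F$ alone cannot absorb it. We use
$$U_4=(\|R\|^2-2)^2-4\det R+3,$$
which vanishes on $\mathcal M$. On $D_c$,
$$\dot U_4=4k_e\Big[(\|R\|^2-2)\sum_i s_i^2(1-s_i^2)-s_1s_2s_3(3-\|R\|^2)\Big].$$
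As a polynomial in $(s_1,s_2,s_3)$, the function $\dot U_4+4k_e\sigma$ vanishes to second order at $(1,1,1)$ and at the permutations of $(1,1,0)$. Because $4c/k_e<2$, these are the only zeros of $\|N\|^2=\sum_i\nu(s_i)^2$ in the compact set
$$\Big\{s_i\ge0:\ \sum_i(s_i^2-1)^2\le4c/k_e\Big\}.$$
They are nondegenerate minima of $\|N\|^2$. Hence $\dot U_4\le-4k_e\sigma+C\|N\|^2$. Take $V=W_3+\lambda U_4+\lambda'F$, choosing first $\lambda$ and then $\lambda'$ large.

*Degree six.* On all of $\mathfrak R$,
$$\frac{d}{dt}\big(F\|\Omega\|^2\big)\le-k_dF\|\Omega\|^2+\frac{k_p^2}{k_d}F\|z\|^2\le-k_dF\|\Omega\|^2+C_0(\|z\|^2+\|N\|^2).$$
The last step holds because $F$ is bounded for $\|R\|\le3$, while $F\|z\|^2\le C\Lambda^3\le C\|N\|^2$ elsewhere. The constant $C_0$ is independent of $\epsilon$.

For small $\epsilon$ we have $C_0\epsilon^{3/2}\le\epsilon k_p/4$ and
$$\epsilon\Lambda\le\frac{k_d}8+\frac{2\epsilon^2\Lambda^2}{k_d}\le\frac{k_d}4+\frac{k_d}2\epsilon^{3/2}F .$$
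Therefore $Y=W_5+\epsilon^{3/2}F\|\Omega\|^2$ satisfies
$$\begin{aligned}\dot Y&\le-\frac{k_d}2(1+\epsilon^{3/2}F)\|\Omega\|^2-\frac{\epsilon k_p}4\|z\|^2+C\Lambda\|N\|(\|\Omega\|+\|N\|)\\ &\le-\frac{k_d}4\|\Omega\|^2-\frac{\epsilon k_p}4\|z\|^2+C\Lambda\|N\|^2 .\end{aligned}$$
The second line uses Young's inequality and $\Lambda^2\le C(1+\epsilon^{3/2}F)$.

Finally, $U_6=\operatorname{tr}\big((R^TR)^3\big)-3\|R\|^2+6$ vanishes on $\mathcal M$, and
$$\dot U_6=-6k_e\sum_i(1+s_i^2)\nu(s_i)^2\le-\kappa\Lambda\|N\|^2 .$$
This is immediate for $\|R\|\le3$. For $\|R\|>3$, keep only the term with $s_{\max}$. Thus $V=Y+\lambda U_6$ satisfies (8) for large $\lambda$. It is radially unbounded because $V\ge\frac14\|\Omega\|^2+\lambda U_6-C\Lambda^{5/2}$. $\blacksquare$

**Remark 1.** Let $f$ be the closed-loop vector field. On each sublevel set of the sextic, (8) gives $\dot V\le-\kappa\|f\|^2$. Taylor's theorem then gives
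$$V(x+\tau f(x))\le V(x)-\tfrac12\kappa\tau\|f(x)\|^2$$
on that set, for all sufficiently small steps $\tau$. So the same polynomial decreases along the Euler iteration.

### C. Other extensions of the feedback law

The height function extends to a Lyapunov function for every law (4), but the degree may now depend on the gains.

**Theorem 3.** *Consider (1) with any law of the form (4).*

1. *For $c<k_e/4$, there is a quartic Lyapunov function on $D_c$.*
2. *Let $\epsilon$ be as in (3), and let $m$ be an even integer with $m>2k_e/k_d$. There is a global Lyapunov function $V$ with $V=W$ on $\mathcal M$ and $\deg_\Omega V\le m$. If $\deg b\le2$, its total degree can be taken to be at most $m+18$.*

*Proof.* Write $b=-k_pz+b_1$. This adds $\langle b_1,\Omega+\epsilon z\rangle$ to the right side of (6). For $R$ in a compact subset of $GL^+(3)$, we have $\|b_1\|\le C\|N\|$ and $\sigma\le C\|N\|^2$. If $q$ is uniformly positive definite in $(z,\Omega)$ on that subset, Young's inequality gives
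$$\dot W_3\le-\tfrac12q+C\|N\|^2 . \tag{10}$$
For $c<k_e/4$ and small $\epsilon$, this holds on $D_c$. Then $W_3+\lambda F$ proves part 1.

For any $\epsilon$ in (3), the form $q$ is positive definite when $s_{\max}=1$. So (10) holds for $R$ near $SO(3)$ and all $\Omega$. We build the function of part 2 from three terms.

*A localized height function.* Let
$$\chi(t)=\tfrac14t^2(1+t)^2(4-3t),\qquad\delta=\chi(\det R),\qquad V_0=\delta W_3 .$$
The polynomial $\chi$ has double zeros at $0$ and $-1$, and it satisfies $\chi(1)=1$, $\chi'(1)=0$. On $\{N=0\}$, the determinant takes only the values $0,\pm1$. By (5),
$$\dot\delta=k_e\chi'(\det R)(3-\|R\|^2)\det R=O(\|N\|^2)$$
near this set. Near its components other than $SO(3)$, we also have $\delta=O(\|N\|^2)$. Near $SO(3)$, we have $\delta>0$ and (10).

Both $W_3$ and $\dot W_3$ have degree at most two in $\Omega$. Away from $\{N=0\}$, we may use $\|N\|^2\ge\kappa\Lambda^3$. Together these facts give an integer $l\ge1$ such that
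$$\dot V_0\le C\|N\|^2\Lambda^{l+1}(1+\|\Omega\|^2)\quad\text{on }\mathfrak R. \tag{11}$$
If $\deg b\le2$, then $\dot V_0$ has degree at most 20 in $R$, so $l=6$ suffices.

*A term for large angular velocities.* Put $w=\|N\|^2(L+\|R\|^2)^l$. Since $mk_d>2k_e$, we can choose $L\ge1$ with $2k_e+3lk_e/L<mk_d$. By (5),
$$\dot w-mk_dw\le w\Big[2k_e+\frac{3lk_e}{L}-mk_d-\frac{lk_e\|R\|^4}{3(L+\|R\|^2)}\Big]\le-\kappa\Lambda w .$$
For $T=w\|\Omega\|^m$, Young's inequality and $\|\Omega\|^m\ge\|\Omega\|^2-1$ give
$$\begin{aligned}\dot T&\le w\big(-\kappa\Lambda\|\Omega\|^m+m\|b\|\,\|\Omega\|^{m-1}\big)\\ &\le w\Lambda\Big(-\frac\kappa2\|\Omega\|^2+C+C(\|b\|/\Lambda)^m\Big).\end{aligned}$$
For large $\mu$, the negative term of $\mu\dot T$ absorbs the $\|\Omega\|^2$ term in (11). Hence
$$\dot V_0+\mu\dot T\le C\|N\|^2\Lambda^{r}$$
for some $r$. If $\deg b\le2$, then $\|b\|/\Lambda$ is bounded and $r=7$ suffices.

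*A penalty.* Choose an integer $j$ with $2(j-1)\ge r$, and set
$$V=V_0+\mu T+\lambda\big((1+F)^j-1\big).$$
For large $\lambda$, (5) gives $\dot V\le-\|N\|^2$ on $\mathfrak R$. This is negative on $D_\infty\setminus\mathcal M$. On the invariant manifold $\mathcal M$ we have $V=W$, and hence $\dot V=\dot W$. So $V$ is a global Lyapunov function.

If $\deg b\le2$, take $j=5$. The three terms then have degrees $18$, $m+18$ and $20$. $\blacksquare$

The dependence on $k_e/k_d$ cannot be removed, even for laws arbitrarily close to (2). Define
$$\beta(R)=(R_{11}-R_{22}R_{33}+R_{23}R_{32})+2(R_{33}-R_{11}R_{22}+R_{12}R_{21}).$$
A rotation equals its cofactor matrix, so $\beta$ vanishes on $SO(3)$.

**Theorem 4.** *For any $\gamma>0$, consider (1) with the quadratic law*
$$u=-k_pz-k_d\Omega+\gamma\beta(R)e_3 . \tag{12}$$

1. *If $c\ge k_e/4$, every Lyapunov function on $D_c$ has $\deg_\Omega V\ge k_e/k_d$.*
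2. *Every global Lyapunov function has $\deg_\Omega V\ge2\lceil k_e/k_d\rceil$.*
3. *If $k_d\Omega$ in (12) is replaced by $k_dR^TR\,\Omega$, then no polynomial is a Lyapunov function on $D_c$ for any $c\ge k_e/4$.*

In all three cases, the quadratic $W$ still proves that every solution in $D_\infty$ tends to $E_1$ or $E_2$. The proof of Theorem 4 uses the following lemma, established in Appendix B.

**Lemma 2.** *Let $p_0>|p_1|>0$ and $k_d>0$. A real polynomial in $\cos\theta,\sin\theta,\omega$ that is nonincreasing along all solutions of*
$$\dot\theta=\omega,\qquad\dot\omega=p_0+p_1\cos\theta-k_d\omega \tag{13}$$
*is constant.*

*Proof of Theorem 4.* Consider the states
$$R=\begin{bmatrix}\cos\theta&-\sin\theta&0\\-\sin\theta&-\cos\theta&0\\0&0&-s\end{bmatrix},\qquad\Omega=\omega e_3 .$$
On them,
$$z=0,\quad \det R=s,\quad \tilde V=\frac{k_e}4(1-s^2)^2,\quad \beta=(1-s)(2+\cos\theta).$$
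They form an invariant set with dynamics
$$\dot s=k_es(1-s^2),\qquad\dot\theta=\omega,\qquad\dot\omega=\gamma(1-s)(2+\cos\theta)-d(s)\omega . \tag{14}$$
Here $d(s)=k_d$ in parts 1 and 2, and $d(s)=k_ds^2$ in part 3.

Suppose that $V$ is a Lyapunov function of the kind in question, and let $v$ be its restriction to this set. Put $J=[-1,1]$ in part 2 and $J=[0,1]$ otherwise. Then $\dot v\le0$ for $s\in J$, by continuity at $s=0$. Also $\dot v<0$ when $s=1$ and $\omega\ne0$. Write
$$v=\sum_{j=0}^mv_j(s,\theta)\omega^j,\qquad v_m\not\equiv0,$$
so that $m\le\deg_\Omega V$. We establish four properties of $v_m$.

- *It depends only on $s$.* The coefficient of $\omega^{m+1}$ in $\dot v$ is $\partial_\theta v_m$. Letting $\omega\to+\infty$ shows that it is nonpositive for $s\in J$. By periodicity it vanishes, so $v_m=a(s)$. Moreover $m\ge1$, since otherwise $\dot v$ would vanish at $s=1$.

- *It satisfies a differential inequality.* The coefficient of $\omega^m$ in $\dot v$ is $\partial_\theta v_{m-1}+\ell(s)$, where
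$$\ell(s)=k_es(1-s^2)a'(s)-m\,d(s)a(s).$$
Letting $\omega\to+\infty$ and averaging over $\theta$ gives $\ell\le0$ on $J$.

- *It is nonnegative on $J$.* For $s(0)\in J\setminus\{0\}$, the function
$$a(s(t))\exp\Big(-m\int_0^td(s(t'))\,dt'\Big)$$
is nonincreasing because $\ell\le0$. It tends to zero, so $a(s(0))\ge0$.

- *It vanishes at zero.* In parts 1 and 2, the dynamics on $s=0$ have the form (13). By Lemma 2, $v$ is constant there, so $a(0)=0$. In part 3, we have $\dot\omega\ge\gamma$ on $s=0$. If $a(0)>0$, then $v\to+\infty$ along these solutions, which is impossible.

Thus $a(s)=a_0s^p+O(s^{p+1})$ with $a_0>0$ and $p\ge1$. It follows that
$$\ell(s)=a_0\big(pk_e-m\,d(0)\big)s^p+O(s^{p+1}).$$
Since $\ell\le0$ for small $s>0$,
$$m\,d(0)\ge pk_e . \tag{15}$$
This proves part 1. In part 3 it is a contradiction, because $d(0)=0$.

In part 2, $a$ is nonnegative on both sides of zero. Hence $p\ge2$ and $m\ge2k_e/k_d$. If $m$ were odd, letting $\omega\to-\infty$ would also give $\ell\ge0$ on $J$, and so $\ell\equiv0$. But $a$ is nonconstant, so $\deg\ell=\deg a+2$. Therefore $m$ is even, and $m\ge2\lceil k_e/k_d\rceil$. $\blacksquare$

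Inequality (15) compares two rates. The integrator expels a small singular value $s$ at rate $k_e$, while the controller damps $\omega$ at rate $k_d$. The leading term $s^p\omega^m$ must not grow, and Lemma 2 rules out $p=0$.

Theorems 3 and 4 together give the worst case exactly.

**Corollary 1.** *Suppose that $k_e/k_d$ is not an integer. For every $\gamma>0$, the least $\Omega$-degree of a global Lyapunov function for (12) is exactly $2\lceil k_e/k_d\rceil$. No law of the form (4) requires more. The least total degree for (12) exceeds this number by at most 18.*

**Remark 2.** For a larger perturbation, the bound of part 2 holds without any condition on $\det R<0$. Take
$$u=-k_pz-k_d\Omega+\gamma(I-R^TR)e_3,\qquad\gamma>k_p/2 .$$
The states $R=\operatorname{diag}(1,s,s)\exp(\theta\hat e_3)$, $\Omega=\omega e_3$ obey the first two equations of (14), together with
$$\dot\omega=\gamma(1-s^2)-\tfrac12k_p(1+s)\sin\theta-k_d\omega .$$
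They lie in $D_{k_e/2}$ for $0<|s|\le1$. At $s=0$, Lemma 2 applies after a shift of $\theta$. The proof above, with $J=[-1,1]$, gives $\deg_\Omega V\ge2\lceil k_e/k_d\rceil$ for every Lyapunov function on $D_{k_e/2}$.

## IV. Examples

### A. An explicit quartic

Take the gains simulated in [4], namely $k_e=1$, $k_p=4$ and $k_d=2$, with the linear law (2). On $D_{1/12}$ all singular values lie in $(0.65,1.26)$. For $\epsilon=\frac12$, (6) and (7) give
$$\dot W_3\le-1.37\|\Omega\|^2+\|z\|\|\Omega\|-2\|z\|^2+2.5\|N\|\|\Omega\|+4.62\|N\|^2 .$$
By Young's inequality, the polynomial
$$V=W_3+2F=6-3\operatorname{tr}R+\operatorname{tr}(RR^TR)+\tfrac12\|\Omega\|^2+\tfrac12\langle z,\Omega\rangle+2\|R^TR-I\|^2$$
satisfies
$$\dot V\le-0.1\|\Omega\|^2-\|z\|^2-\|N\|^2$$
throughout the region treated in [4]. By Theorem 2, no polynomial of lower degree is a Lyapunov function there.

### B. A large integrator gain

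Keep $k_p=4$ and $k_d=2$, and let $k_e=101$. For $\gamma=0$, the law (12) has a global Lyapunov function of degree 6. For every $\gamma>0$, a global Lyapunov function needs degree at least 102 in $\Omega$, and 102 is attained. The dynamics on $\mathcal M$ and the height function are the same in both cases.

## V. Conclusions

For the linear PD law, the height function of [4] with small $\epsilon$ extends to a Lyapunov function on the whole ambient space. Six is the least possible degree, and the least degree on each $D_c$ is also determined.

For general polynomial extensions of the proportional term, a global Lyapunov function always exists. Its worst-case degree in the angular velocity is $2\lceil k_e/k_d\rceil$ when $k_e/k_d$ is not an integer. For integer ratios, our bounds leave the two possibilities $2k_e/k_d$ and $2k_e/k_d+2$. The lower bounds concern polynomials only. Within that class, a quadratic height function can succeed where Lyapunov functions need arbitrarily high degree or do not exist.

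## VI. Appendix

### A. Calculation of the derivative of $W_j$

Under (2), Lemma 1 and $\operatorname{tr}(A\hat\Omega)=-2\langle z(A),\Omega\rangle$ give
$$\begin{aligned}\frac{d}{dt}\,\frac{k_p}2\operatorname{tr}(I-\phi_j[R])&=k_p\langle z(\phi_j[R]),\Omega\rangle+\frac{k_pk_e}2\operatorname{tr}\big((\phi_j'\nu)[R]\big),\\ \frac{d}{dt}\,\frac12\|\Omega\|^2&=-k_p\langle z,\Omega\rangle-k_d\|\Omega\|^2,\\ \frac{d}{dt}\langle z,\Omega\rangle&=-\frac12\operatorname{tr}(R\hat\Omega^2)-k_e\langle z(N),\Omega\rangle-k_p\|z\|^2-k_d\langle z,\Omega\rangle .\end{aligned}$$
The matrix $-\hat\Omega^2$ is $\|\Omega\|^2$ times an orthogonal projection of rank two. Hence
$$-\tfrac12\operatorname{tr}(R\hat\Omega^2)\le s_{\max}\|\Omega\|^2 .$$
Adding the three identities with weights $1,1,\epsilon$ yields (6).

### B. Calculation for the driven pendulum

We prove Lemma 2 by showing that (13) has a periodic orbit lying on no algebraic curve. The method is Darboux's method of cofactors, as used for the van der Pol cycle in [12]. The comparison of a cofactor with the eigenvalues at an equilibrium follows the idea of [13].

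*A periodic orbit.* For $\omega>0$, orbits satisfy
$$\frac{d\omega}{d\theta}=\frac{p_0+p_1\cos\theta}{\omega}-k_d .$$
The interval $[(p_0-|p_1|)/k_d,\ (p_0+|p_1|)/k_d]$ is forward invariant for this equation. Its period map therefore has a fixed point. This gives the classical running orbit $\Gamma$, the graph of an analytic periodic function of $\theta$. A nonincreasing function is constant on $\Gamma$.

Put $\zeta=e^{i\theta}$, and let $\mathcal I$ be the ideal of elements of $\mathbb C[\zeta,\zeta^{-1},\omega]$ that vanish on $\Gamma$. It suffices to prove that $\mathcal I=0$. The ideal is preserved by
$$X=\omega\,\partial_\theta+\Big(p_0+\frac{p_1}2(\zeta+\zeta^{-1})-k_d\omega\Big)\partial_\omega,\qquad\partial_\theta=i\zeta\partial_\zeta .$$

*The cofactor.* Suppose that $\mathcal I\ne0$. Choose a nonzero $G=\sum_{j=0}^nG_j(\zeta)\omega^j\in\mathcal I$ of least degree $n$ in $\omega$. Then $n\ge1$, since $\theta$ takes every value on $\Gamma$.

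A common factor of the $G_j$ has only finitely many zeros on the unit circle. We may therefore divide it out and remain in $\mathcal I$. Division with remainder and Gauss's lemma now show that $G$ divides every element of $\mathcal I$. In particular,
$$XG=\big(K_1(\zeta)\omega+K_0(\zeta)\big)G$$
for Laurent polynomials $K_0,K_1$. We determine them in three steps.

- The coefficient of $\omega^{n+1}$ gives $i\zeta G_n'=K_1G_n$. Comparing orders of vanishing shows that $G_n$ has no zero in $\mathbb C\setminus\{0\}$, so it is a monomial. After dividing $G$ by it, we have $G_n=1$ and $K_1=0$.
- Give $\omega$ weight 1 and $\zeta$ weight 2. The operator $X$ raises the highest weight by at most one, and highest weights add under multiplication. So $K_0$ contains no positive power of $\zeta$. Giving $\zeta$ weight $-2$ excludes negative powers. Thus $K_0$ is constant.
- The coefficient of $\omega^n$ gives $\partial_\theta G_{n-1}-nk_d=K_0$. Averaging over $\theta$ gives $K_0=-nk_d$.

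Hence
$$XG=-nk_dG . \tag{16}$$

*A complex equilibrium.* Choose $\theta_*\in\mathbb C$ with $\cos\theta_*=-p_0/p_1$. Since $p_0>|p_1|$, the number $\sin\theta_*$ is nonzero and purely imaginary. The eigenvalues of (13) at $(\theta_*,0)$ are
$$\lambda_\pm=-\frac{k_d}2\pm\rho,\qquad\rho^2=\frac{k_d^2}4-p_1\sin\theta_* .$$
Thus $\rho$ is not real, and the linearization is diagonalizable.

Let $r$ be the degree of the lowest nonzero homogeneous part of the Taylor series of $G$ at this point. Since $G(\theta_*,\cdot)$ is monic of degree $n$, we have $r\le n$. By (16), that part is an eigenvector of the linearized operator, with eigenvalue $-nk_d$. Therefore
$$-nk_d=r_+\lambda_++r_-\lambda_-$$
for nonnegative integers with $r_++r_-=r$. Imaginary parts give $r_+=r_-$. Real parts then give $r=2n$, which contradicts $r\le n$ and $n\ge1$. So $\mathcal I=0$, and Lemma 2 follows. $\blacksquare$
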